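\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mbf}[1]{\ensuremath{\boldsymbol{#1}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\kcs}{\kappa_{\mathrm{cs}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exchanging Distinct Sources among Three or More Users: The Cut-Set Bound Is Tight at High SNR in Generic Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full exchange of correlated sources among three or more full-duplex users is considered. The users may use feedback and may be helped by relays. The problem is to find how many source symbols can be exchanged per channel use. For Gaussian networks whose nodes have equally many antennas, this number is shown to meet the cut-set bound, optimized over arbitrarily correlated inputs, up to an additive gap that vanishes at high SNR. This holds for any number of relays and almost every fixed choice of gains, and for the Gaussian multi-way relay channel with invertible gains, provided that the sources are fixed and no two of them determine each other. For the finite field multi-way relay channel with arbitrary finite-alphabet direct links, the bound is met exactly if no source is a function of another and the relay links are fast enough. The latter statement is false for two users. The channel inputs are generated by secure multiparty computation, arranged so that the computation itself carries useful data to every user.
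\end{abstract}

\section{Introduction}

This paper is about networks in which each of $L\ge3$ users observes a source and must learn the sources of all the others. The basic example is the multi-way relay channel (MWRC), in which the users communicate through a single relay. We show that the cut-set bound is tight, exactly or asymptotically, in classes of such networks where it calls for correlated channel inputs.

With independent sources, the capacity region of the finite field MWRC is known \cite{ong11}. The equal-rate capacity is known for the symmetric Gaussian MWRC with $L\ge3$ when all nodes have the same power \cite{ong12}, and for some phase-fading three-way channels \cite{ong3way}. In these cases independent inputs maximize the cut-set bound. The general results for Gaussian networks are approximations to within a constant number of bits: see Avestimehr et al.\ \cite{adt} for one source, Lim et al.\ \cite{nnc} for multi-source multicast, Suh et al.\ \cite{suh} for multicast with feedback, and G\"und\"uz et al.\ \cite{gunduz13} for the MWRC with encoders that ignore feedback.

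With correlated sources, Wyner et al.\ \cite{wyner} solved the three-user problem for noiseless links. Our starting point is the work of Ong, Timo, Lechner, Johnson, and Kellett \cite{source} on the noisy three-user finite field MWRC. Using separate source and channel codes, they met the cut-set bound for two classes of sources and channels. Further classes were found in \cite{ong13,beyond,balanced}. Their model permits feedback, but their scheme does not use it.

A new difficulty arises when the channel is Gaussian, or when direct links are added. The cut-set bound is then in general maximized by correlated inputs. Feedback can create correlation \cite{coverleung,ozarow}, but it does so by letting the senders learn about each other's signals. Here every sender is also a receiver, and a signal that it can predict tells it nothing. The bound therefore asks for inputs that are correlated, although each user knows no more about the other inputs than its own input reveals. For Shannon's two-way channel \cite{shannon}, these demands are in general incompatible \cite{zbs}.

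The second demand is a privacy condition, and three parties can sample correlated variables privately \cite{bgw,ccd,data}. Ordinarily this would cost channel time. Our main observation is that in full data exchange the cost can be removed. If all private randomness is derived from the sources, then any random-looking signal is information that its receiver needs. We build a sampling procedure in which every user receives such information at nearly full rate throughout. For generic Gaussian networks and the Gaussian MWRC, with fixed gains and distinct sources, the gap to the cut-set bound then vanishes at high SNR. For the finite field MWRC with direct links, it is zero under an explicit condition.

The components have earlier origins. Treating a protocol as a single channel use goes back to Shannon \cite{shannon}, and decoding a source directly from channel outputs and side information follows \cite{tuncel,gunduz09}. Linear codes for sums are from \cite{km,nazer,ong11}. Shuffling secret shares is a standard cryptographic tool \cite{laur}. Jamming by the receiver \cite{lai} and jamming in a null space \cite{goel} come from wiretap coding, and Lemma~\ref{lem:soft} is a resolvability estimate \cite{hanverdu}. To our knowledge, the use of secure computation to meet a cut-set bound, in a problem with no secrecy requirement, is new.

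\section{Main Results}

\subsection{Channel Model}

The nodes are the users $1,\dots,L$ and finitely many relays. User $i$ observes the component $W_i$ of a finite-alphabet i.i.d.\ source $W=(W_1,\dots,W_L)$. Relays have no source. We write $H_i=H(W|W_i)$, and assume that not all $H_i$ are zero. Logarithms are to base two, and bold letters denote sequences.

Each input of a node is a function of its $m$ source symbols and its past channel outputs. The rate $\kappa$ is \emph{achievable} if, with at most $\kappa m$ channel uses, every user can recover $\mbf W$ with error probability tending to zero as $m\to\infty$. Let $\kappa^*$ be the infimum of the achievable rates. We consider two kinds of memoryless channels.

In a \emph{Gaussian network}, node $a$ sends $X_a\in\mathbb R^d$ and receives
\begin{equation}
Y_a=\sqrt P\sum_{v\ne a}G_{av}X_v+N_a .
\end{equation}
The gains $G_{av}$ are fixed $d\times d$ matrices, known to all nodes, and the $N_a$ are independent standard Gaussian vectors. The time average of $\E\|X_a\|^2$ is at most one. Complex channels are included by doubling $d$.

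The \emph{finite field MWRC with direct links} has one relay, node $0$. As in \cite{source}, the uplink is $Y_0=X_1\oplus\dots\oplus X_L\oplus N_0$ and the downlinks are $Y_i=X_0\oplus N_i$, over a finite field $\cF$ and with independent noises. In parallel and independently, the users share an arbitrary finite-alphabet channel $p(y_1',\dots,y_L'|x_1',\dots,x_L')$, with input alphabets $\mathcal X_j'$. We put
\begin{equation}
c_i=\log|\cF|-\max\{H(N_0),H(N_i)\},
\end{equation}
and assume that $c=\min_ic_i>0$.

\subsection{Definitions}

The sources are \emph{distinct} if $H(W_i|W_j)+H(W_j|W_i)>0$ for all $i\ne j$. A Gaussian network is
\begin{itemize}
\item \emph{generic}, if every $G_{av}$ with $a\ne v$ is invertible, and so is
$\left(\begin{smallmatrix}G_{ij}&G_{il}\\G_{rj}&G_{rl}\end{smallmatrix}\right)$
for every relay $r$ and all distinct users $i,j,l$;
\item a \emph{Gaussian MWRC}, if it has one relay, node $0$, all $G_{0i}$ and $G_{i0}$ are invertible, and the gains between users are zero.
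\end{itemize}
Lebesgue-almost every choice of gains is generic. A generic network may have any number of relays, including none.

Let $\xi=(\xi_a)$ be a zero-mean Gaussian vector with one component in $\mathbb R^d$ per node. Its covariance $K$ is \emph{admissible} if $\tr K_{aa}\le1$ for all $a$. Define
\begin{align}
\Sigma_{a|i}(K)&=\Cov\Big(\sum_{v\ne a}G_{av}\xi_v\,\Big|\,\xi_i\Big),\\
C_{a|i}(K)&=\tfrac12\log\det\big(I+P\,\Sigma_{a|i}(K)\big).\label{eq:C}
\end{align}
The \emph{cut value} of user $i$ is $C_i(K)=C_{i|i}(K)$ in a generic network, and $C_i(K)=\min\{C_{i|i}(K),C_{0|i}(K)\}$ in a Gaussian MWRC. In the finite field MWRC it is
\begin{equation}
C_i(p)=c_i+I(X';Y_i'|X_i'),
\end{equation}
where $p$ is any joint law of $X'=(X_1',\dots,X_L')$.

In each case, $\kcs$ is the infimum of those $\kappa$ for which a single admissible $K$, or a single $p$, satisfies
\begin{equation}
H(W|W_i)\le\kappa\,C_i\quad\text{for all users }i.\label{eq:cut}
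\end{equation}
We also write $\Lambda=\frac d2\log P$ and $[x]^+=\max\{x,0\}$.

\subsection{Main Results}

Let $L\ge3$. For every generic network and every Gaussian MWRC, and for all fixed distinct sources, we show that
\begin{equation}
\lim_{P\to\infty}\Big(\frac1{\kcs}-\frac1{\kappa^*}\Big)=0 .\label{eq:main}
\end{equation}
Both terms grow like $\log P$, so \eqref{eq:main} determines the constant that follows the leading term.

For the finite field MWRC with direct links, let $b=\sum_j\lceil\log|\mathcal X_j'|\rceil$. We show that $\kappa^*=\kcs$ whenever
\begin{equation}
c\,H(W_j|W_i)\ge7b\,H(W|W_i)\quad\text{for all }i\ne j.\label{eq:fast}
\end{equation}
For two users, no such condition on the speed of the relay links suffices. Table~\ref{tab:main} collects these results.

\begin{table*}[t]
\centering
\caption{The Gap $1/\kcs-1/\kappa^*$ to the Cut-Set Bound}
\label{tab:main}
\begin{tabular}{|l|c|l|l|c|}
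\hline
Channel & Users & Assumption & Gap & Theorem\\
\hline\hline
Generic Gaussian network & $L\ge3$ & fixed gains, fixed distinct sources & vanishes as $P\to\infty$ & \ref{thm:gauss}\\
Gaussian MWRC & $L\ge3$ & fixed gains, fixed distinct sources & vanishes as $P\to\infty$ & \ref{thm:gauss}\\
Finite field MWRC, any direct links & $L\ge3$ & condition \eqref{eq:fast} & zero & \ref{thm:field}\\
Noiseless finite field MWRC, multiplying direct link & $L=2$ & independent uniform bits & bounded away from zero & \ref{thm:two}\\
\hline
\end{tabular}
\end{table*}

\begin{remark}
Consider the Gaussian MWRC with $d=1$, $G_{0i}=1$, $G_{i0}=g\ne0$, and independent sources of equal entropy. By concavity we may take the users' covariance to be symmetric, with unit variances. Then $\Sigma_{0|i}=Lx-x^2$, where $x=\Cov(\sum_j\xi_j,\xi_i)\in[0,L]$. By \eqref{eq:main}, the number of bits per user and channel use is
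\begin{equation}
\frac{H(W_1)}{\kappa^*}=\frac{\log\big(P\min\{L^2/4,\,g^2\}\big)}{2(L-1)}+o(1).
\end{equation}
Without feedback, the upper bound of \cite{gunduz13} has $L-1$ in place of $L^2/4$. So, for a strong downlink, feedback gives a power gain that grows linearly in $L$.
\end{remark}

\begin{remark}
Superposition of shared signals does not account for this when $L=3$. Suppose that the inputs are sums of independent signals, each known to some of the users. A signal known to $s$ users has beamforming gain at most $s$, and is new to $3-s$ users. Since $s(3-s)\le2$, the received power that is new to a user is on average at most $2P$, which is less than $9P/4$.
\end{remark}

The proofs occupy Sections~\ref{sec:cond} and~\ref{sec:match}.

\section{Conditions for Achievability}\label{sec:cond}

\subsection{Necessary Conditions for Achievability}

The following is the usual cut-set bound, restricted to the cuts that we need.

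\begin{theorem}\label{thm:nec}
For $L\ge2$ and each of the three classes of networks, $\kappa^*\ge\kcs$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nec}]
Let $\mathcal S=\{i\}$ or, in an MWRC, $\mathcal S=\{0,i\}$. The inputs of $\mathcal S$ are functions of $\mbf W_i$ and the past outputs of $\mathcal S$. For a code of length $n$, Fano's inequality and memorylessness give
\begin{align*}
mH_i-o(m)&\le I(\mbf W;\mbf Y_{\mathcal S}|\mbf W_i)\\
&\le\sum_{t=1}^nI(X[t];Y_{\mathcal S}[t]\,|\,X_{\mathcal S}[t]),
\end{align*}
where any direct links are included in $X$ and $Y$. By concavity, the sum is at most $nI(X;Y_{\mathcal S}|X_{\mathcal S})$ under the time-averaged input law. In the finite field case, the smaller of the two bounds is at most $nC_i(p)$. In the Gaussian case, let $K$ be the second-moment matrix of that law. The maximum-entropy property gives $nC_{i|i}(K)$ for the first cut and $nC_{0|i}(K)$ for the second.
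\end{IEEEproof}

\subsection{Sufficient Conditions for Achievability}

A \emph{protocol} is a way of operating the network without any sources. User $j$ has a private random \emph{tape} $\Omega_j$, and all nodes know a public random variable $\Theta$. These variables are independent, and relays have no tape. Each input of a node is a function of its tape, $\Theta$, and its past outputs.

The uplink, downlink, and direct links of an MWRC are parallel channels. We let a protocol use them one after another in finitely many steps, and say that it has \emph{length} $n$ if it uses each at most $n$ times. In a generic network, the length is the number of channel uses. In the Gaussian case, we require the expected energy of each node to be less than $n$.

Let $\Omega=(\Omega_1,\dots,\Omega_L)$. For a set $\cA$ of users and $i\in\cA$, put
\begin{equation}
J_{i,\cA}=I(\Omega;\mbf Y_i\,|\,\Omega_\cA,\Theta),
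\end{equation}
where $\mbf Y_i$ comprises all outputs of user $i$. The next theorem turns information about the tapes into information about the sources.

\begin{theorem}\label{thm:suf}
The rate $\kappa$ is achievable if some protocol of length $n$ satisfies $H(W|W_\cA)<\kappa J_{i,\cA}/n$ for all $i\in\cA\subsetneq\{1,\dots,L\}$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:suf}]
Let the protocol have $s$ steps. We run it $\nu=\lfloor\kappa m/n\rfloor-s$ times. In the $f$-th frame of $n$ channel uses we perform step $e$ of run $f-e$, for every $e$. All runs then fit into $\kappa m$ channel uses.

Draw $\nu$ independent copies of $\Theta$. Independently, for every user $j$ and every source sequence $\mbf w_j$, draw $\nu$ independent copies of $\Omega_j$. Each user employs the tapes assigned to its actual source sequence.

Fix $\zeta>0$. User $i$ looks for a unique typical $\mbf w$ that agrees with its own source and whose tapes pass the following test for every proper subset $\cA\ni i$: the sum over the runs of
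\[
\log\frac{p(\mbf y_i|\omega,\theta)}{p(\mbf y_i|\omega_\cA,\theta)}
\]
is at least $\nu(J_{i,\cA}-\zeta)$. The runs are i.i.d., so the true sequence passes with probability tending to one.

Consider a false candidate that agrees with the true sequence exactly on the users in $\cA$. Its tapes outside $\cA$ are independent of everything used in the transmission. By Markov's inequality, it passes the test for $\cA$ with probability at most $2^{-\nu(J_{i,\cA}-\zeta)}$. For a suitable typical set there are at most $2^{m(H(W|W_\cA)+\zeta)}$ such candidates. For small $\zeta$, the error probability therefore vanishes.

In the Gaussian case, let a node fall silent if it would exceed energy $\nu n$. By the law of large numbers, this has vanishing probability. Finally, fix a good realization of the random assignments.
\end{IEEEproof}

\subsection{Private Sampling}

Our protocols have a parameter $k$. The symbols $o(k)$ and $O(k)$ refer to $k\to\infty$ with the channel, including $P$, held fixed.

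We need to sample correlated sequences at a cost linear in $k$. We also need the messages entering each user to have almost full entropy, since redundancy would waste that user's link.

\begin{lemma}\label{lem:sample}
Let $L\ge3$. Let $Z=(Z_a)$ be a random vector with a component $Z_a\in\{0,1\}^{b_a}$ for each user, and possibly for the relays. Let $b=\sum_ab_a\ge1$. There is a procedure in which the users, with independent private randomness $\Omega_j^\circ$, send a bounded number of fixed-length messages, each to one node, of total length at most $6kb$. It has the following properties.

It determines a sequence $\mbf Z$ of length $k$, uniform on a type class. The type converges to the law of $Z$ and has no larger support. Node $a$ decodes $\mbf Z_a$ with vanishing error probability. User $i$, which receives $\ell_i$ bits, knows a variable $V_i$ that includes $\Omega_i^\circ$ and satisfies
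\begin{align}
H(V_i,\mbf Z_i|\Omega_i^\circ)&\ge\ell_i-o(k),\label{eq:full}\\
\Pr\{f(\mbf Z)=\mbf s\,|\,V_i=v\}&\le2^{-kH(f(Z))+o(k)},\label{eq:private}\\
I(\mbf Z;\mbf Y|V_i,\mbf Z_i)&\ge kI(Z;Y|Z_i)-o(k).\label{eq:channel}
\end{align}
Here $f$ is any function, applied letter by letter, \eqref{eq:private} is uniform in $\mbf s$ and $v$, and $\mbf Y$ is the output of any fixed memoryless channel with input $\mbf Z$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sample}]
Choose such a type. Let $\cT$ be its type class and $\cT_a$ the marginal type classes.

There is a list of $2^{kb}$ permutations of the $k$ positions such that, for a uniform index $\iota$,
\begin{equation}
\Pr\{\pi_\iota\mbf z'=\mbf z\}\le6kb/|\cT|\quad\text{for all }\mbf z,\mbf z'\in\cT.\label{eq:list}
\end{equation}
Indeed, in a random list, the number of permutations taking $\mbf z'$ to $\mbf z$ is binomial with mean $\mu=2^{kb}/|\cT|\ge1$. By the Chernoff bound, it exceeds $6kb\mu$ with probability at most $2^{-6kb}$. There are at most $2^{2kb}$ pairs $(\mbf z,\mbf z')$.

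For each $a$, there is also a surjective binary linear map $\psi_a$ from $kb_a$ bits to $e_a\le\log|\cT_a|+\sqrt k+1$ bits, from which a uniform element of $\cT_a$ can be recovered with error probability at most $2^{-\sqrt k}$. To obtain it, take a random matrix and delete dependent rows.

The procedure has three steps. Additions are bitwise modulo two, and all draws are independent and uniform.
\begin{enumerate}
\item User 1 draws $\mbf Z^0\in\cT$ and a mask $\mbf R$ of $kb$ bits. It sends $\mbf R$ to user 2 and $\mbf Z^0+\mbf R$ to user 3.
\item User 2 draws $\iota$ and a mask $\mbf R'$ of $kb$ bits, and sends both to user 3. Define
\[
\mbf Z=\pi_\iota\mbf Z^0,\qquad\mbf D=\pi_\iota\mbf R+\mbf R'.
\]
User 2 can compute $\mbf D$, and user 3 can compute $\mbf Z+\mbf D$.
\item Each node $a$ receives $\psi_a\mbf D_a$ from user 2 and $\psi_a(\mbf Z_a+\mbf D_a)$ from user 3. Messages to oneself are omitted. The node adds the two values and decodes $\mbf Z_a$, always returning an element of $\cT_a$.
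\end{enumerate}
Each step sends at most $2kb$ bits. Let
\begin{align*}
V_1&=(\mbf Z^0,\mbf R,\psi_1\mbf D_1),&V_2&=(\iota,\mbf R',\mbf R),\\
V_3&=(\mbf Z^0+\mbf R,\iota,\mbf R'),&V_i&=\psi_i\mbf D_i\quad(i\ge4).
\end{align*}

The share $\mbf D$ is uniform and independent of $(\mbf Z^0,\mbf R,\iota)$. Each of $V_2$ and $V_3$ contains $\iota$ and is independent of $\mbf Z^0$. Hence $\mbf Z$ is uniform on $\cT$ given $V_i$, for $i\ge2$. For $i=1$, its conditional probabilities are bounded by \eqref{eq:list}. Now $|\cT|=2^{kH(Z)+o(k)}$, and at most $2^{kH(Z|f(Z))+o(k)}$ elements of $\cT$ have a given image under $f$. This proves \eqref{eq:private}.

The variable $V_i$ contains every message received by user $i$, except one of length $e_i\le kH(Z_i)+o(k)$. The messages that it contains are jointly uniform and independent of $\Omega_i^\circ$. By \eqref{eq:private}, $H(\mbf Z_i|V_i)\ge kH(Z_i)-o(k)$. This proves \eqref{eq:full}.

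Finally, \eqref{eq:private} gives
\[
H(\mbf Z|V_i,\mbf Z_i)\ge H(\mbf Z|V_i)-\log|\cT_i|\ge kH(Z|Z_i)-o(k).
\]
The law of each letter of $\mbf Z$ is the chosen type. By subadditivity and continuity, $H(\mbf Z|V_i,\mbf Z_i,\mbf Y)\le kH(Z|Z_i,Y)+o(k)$. Subtraction gives \eqref{eq:channel}.
\end{IEEEproof}

\subsection{Covered Links}

Our protocols have two stages. The \emph{set-up} carries the messages of Lemma~\ref{lem:sample}. The \emph{main stage} uses the decoded sequences $\mbf Z_a$, fresh tapes $\Omega_j''$, and nothing else from the set-up. We denote its outputs at user $i$ by $\mbf Y_i''$.

Every protocol below has three further properties.
\begin{itemize}
\item Its length is $O(k)$.
\item It has a bounded number of decoding steps. Each returns $O(k)$ bits, and fails with vanishing probability when the earlier ones are correct.
\item In the Gaussian case, each input sequence is the sum of a term depending only on the node's tape and a term selected by $\Theta$ and $O(k)$ bits.
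\end{itemize}
In the \emph{ideal run}, every decoder is replaced by the correct value. A user's \emph{observation} consists of its outputs and its decoded values in that run. From now on, all information quantities of a protocol other than $J_{i,\cA}$ refer to the ideal run.

A \emph{covered link with yields} $u_1,\dots,u_L$ carries a message $M$ of $\ell=O(k)$ bits reliably from a user to another node in some number $t$ of channel uses. It employs fresh tapes $\Omega'$, and the observation $O_i$ of each user $i$ during the link satisfies
\begin{multline}
\ell\cdot1\{i\text{ is the receiver}\}+I(\Omega';O_i|M,\Omega_i',\Theta)\\
\ge tu_i-o(k).\label{eq:link}
\end{multline}
Thus the users who are not addressed receive fresh randomness instead. When we send $\ell$ bits at rate $\rho$, we take block length $\lceil\ell/\rho+\sqrt k\rceil$, so that short messages are also reliable.

\begin{lemma}\label{lem:account}
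Suppose that the set-up uses covered links with yields $u_i$, for $t$ channel uses in total. Then
\begin{equation}
J_{i,\{i\}}\ge tu_i+I(\Omega;\mbf Y_i''|V_i,\mbf Z_i,\Omega_i,\Theta)-o(k).\label{eq:acc1}
\end{equation}
Moreover, for $i\in\cA$ and any user $j\notin\cA$,
\begin{equation}
J_{i,\cA}\ge I(\Omega_j'';\mbf Y_i''\,|\,\Omega\setminus\Omega_j'',\Theta)-o(k),\label{eq:acc2}
\end{equation}
where $\Omega\setminus\Omega_j''$ denotes all parts of the tapes other than $\Omega_j''$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:account}]
Couple the real and ideal runs by using the same tapes, public randomness, and noise. Let $\Xi$ be constant if no decoder fails. Otherwise, let it record the correct decoded values, together with the ideal outputs in the finite field case, or the bits selecting the inputs of both runs in the Gaussian case. This record has $O(k)$ bits and is needed with vanishing probability, so $H(\Xi)=o(k)$.

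The observation of user $i$ is a function of $(\mbf Y_i,\Omega_i,\Theta,\Xi)$. In the Gaussian case, this holds because $(\Xi,\Theta)$ determines the difference between the outputs of the two runs. At a cost of $o(k)$, we may therefore bound $J_{i,\cA}$ using the observation in place of $\mbf Y_i$. The chain rule then gives \eqref{eq:acc2}.

For \eqref{eq:acc1}, apply the chain rule first to $(\Omega^\circ,\Omega'')$, and then to the tapes of the links one at a time. In the first term, keep only $(V_i,\mbf Z_i,\mbf Y_i'')$ from the observation. These variables do not depend on the tapes of the links. By \eqref{eq:full}, this term is at least
\[
\ell_i+I(\Omega;\mbf Y_i''|V_i,\mbf Z_i,\Omega_i,\Theta)-o(k).
\]
In the term for a link, keep only its observation $O_i$. It depends on the other tapes only through $M$, so we obtain the mutual information in \eqref{eq:link}. Summing \eqref{eq:link} over the links shows that these terms total at least $tu_i-\ell_i-o(k)$.
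\end{IEEEproof}

In an MWRC, the relay \emph{forwards} a finite-valued variable $T$ by sending the codeword $\Theta(T)$ of a fresh public codebook with i.i.d.\ letters. Let $\rho_i=I(X_0;Y_i)$ under the law of these letters.

\begin{lemma}\label{lem:soft}
Let the codebook have length $t$ and be independent of $(T,V)$. Suppose that $-\log p(T|V)\ge t\gamma-o(t)$ with probability tending to one. Then the downlink output satisfies
\[
I(T;\mbf Y_i|V,\Theta)\ge t\min\{\gamma,\rho_i\}-o(t).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:soft}]
Let $\jmath$ be the information density between $\Theta(T)$ and $\mbf Y_i$ under the i.i.d.\ input law. Applying Jensen's inequality to the codewords other than $\Theta(T)$,
\begin{align*}
I(T;\mbf Y_i|V,\Theta)&=-\E\log\sum_\tau p(\tau|V)\frac{p(\mbf Y_i|\Theta(\tau))}{p(\mbf Y_i|\Theta(T))}\\
&\ge-\E\log\big(p(T|V)+2^{-\jmath}\big)\\
&\ge\E\min\{-\log p(T|V),\,\jmath\}-1 .
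\end{align*}
The first argument of the minimum is non-negative, and $\jmath/t\to\rho_i$ in mean. The claim follows.
\end{IEEEproof}

We say that the uplink \emph{adds at rate} $\rho_0$ if, for linear codes of rate tending to $\rho_0$, the relay can reliably decode the sum of the codewords chosen by the users.

\begin{lemma}\label{lem:relaylink}
If the uplink of an MWRC adds at rate $\rho_0$, then any two users are joined by a covered link with any positive yields satisfying $u_i\le\rho_0$ and $u_i<\rho_i$. The link to user $l$ has rate $u_l$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:relaylink}]
The sender maps $M$ injectively to a codeword. The receiver $l$ chooses a uniform codeword from its tape, and the other users choose zero. The relay decodes the sum $T$ and forwards it. User $l$ has $2^\ell$ candidates for $T$, and decodes $M$ because $u_l<\rho_l$. For any other user, $T$ is uniform given $M$ and that user's tape. Lemma~\ref{lem:soft} gives \eqref{eq:link}.
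\end{IEEEproof}

\section{Matching the Necessary and Sufficient Conditions}\label{sec:match}

\subsection{The Finite Field MWRC with Direct Links}

\begin{theorem}\label{thm:field}
Consider a finite field MWRC with direct links and $L\ge3$ users. If \eqref{eq:fast} holds, then
\begin{equation}
\kappa^*=\kcs=\min_{p(x')}\max_i\frac{H(W|W_i)}{c_i+I(X';Y_i'|X_i')}.
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:field}]
By Theorem~\ref{thm:nec}, it suffices to achieve any $\kappa>\kcs$. Let $Z=X'$ have the minimizing law. Note that \eqref{eq:fast} implies $c\ge7b$.

For small $\zeta>0$, the uplink adds at rate $\rho_0=\log|\cF|-H(N_0)-\zeta$ \cite{nazer,ong11}. Uniform relay codebooks give $\rho_i=\log|\cF|-H(N_i)$. By Lemma~\ref{lem:relaylink}, the set-up has yields $u_i=c_i-\zeta$ and takes
\[
t\le6kb/(c-\zeta)+o(k)
\]
uses of the uplink and the downlink. This is less than $k$. If $b=0$, we omit the set-up.

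In the main stage, the users send $\mbf Z$ over $k$ uses of the direct links. In the remaining $k-t$ uses of the relay links, every user sends a fresh uniform codeword, and the relay forwards the sum. The protocol has length $k$. By \eqref{eq:channel} and Lemmas~\ref{lem:account} and~\ref{lem:soft},
\begin{align*}
J_{i,\{i\}}&\ge k\big[c_i-\zeta+I(X';Y_i'|X_i')\big]-o(k),\\
J_{i,\cA}&\ge(k-t)(c_i-\zeta)-o(k).
\end{align*}
For small $\zeta$ and large $k$, the first bound gives the conditions of Theorem~\ref{thm:suf} with $|\cA|=1$. If $\cA$ contains two users $i\ne j$, then \eqref{eq:fast} and $H_i\le\kcs(c_i+b)$ give
\begin{align*}
H(W|W_\cA)&\le H_i-H(W_j|W_i)\\
&\le(1-7b/c)\,\kcs(c_i+b)<\kappa(1-6b/c)c_i .
\end{align*}
So the second bound gives the remaining conditions.
\end{IEEEproof}

\begin{remark}
Without direct links, $b=0$ and \eqref{eq:fast} is void. Then $\kappa^*=\max_iH_i/c_i$ for all sources, including the cases left open in \cite{source}. This special case needs neither feedback nor private sampling. It only combines the methods of \cite{tuncel,nazer}.
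\end{remark}

\subsection{Gaussian Networks}

We first reduce Gaussian inputs to a finite alphabet. For a nonsingular zero-mean Gaussian vector $\xi=(\xi_a)$ and $\delta>0$, its \emph{quantization} is $Z=\lfloor\xi/\delta\rfloor$ if $\|\xi\|\le1/\delta$, and $Z=0$ otherwise. It has finite range, and $\delta Z\to\xi$ in mean square as $\delta\to0$.

\begin{lemma}\label{lem:quant}
Let $A_a$ be $d\times d$ matrices, let $j\ne i$, and let $A_j$ be invertible. Let $U$ be uniform on $[0,1)^d$ and independent of $Z$. Put $S_0=\sum_aA_a\xi_a$ and $S_\delta=\delta(\sum_aA_aZ_a+A_jU)$. Then
\[
\liminf_{\delta\to0}h(S_\delta|Z_i)\ge h(S_0|\xi_i).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:quant}]
Let a star denote the components other than $i$ and $j$, of total dimension $e$. Writing $h(S_\delta|Z_i)=h(S_\delta|Z_i,Z_*)+I(Z_*;S_\delta|Z_i)$, and similarly for $S_0$, we get
\begin{align*}
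h(S_\delta|Z_i)&=\log|\det A_j|+d\log\delta\\
&\quad+H(Z)-H(Z_i)-H(Z_*|Z_i,S_\delta),\\
h(S_0|\xi_i)&=\log|\det A_j|+h(\xi)-h(\xi_i)-h(\xi_*|\xi_i,S_0).
\end{align*}
So it suffices to show, as $\delta\to0$, that
\begin{align*}
H(Z)+(2d+e)\log\delta&\ge h(\xi)-o(1),\\
H(Z_i)+d\log\delta&\le h(\xi_i)+o(1),\\
H(Z_*|Z_i,S_\delta)+e\log\delta&\le h(\xi_*|\xi_i,S_0)+o(1).
\end{align*}
The first holds for $\lfloor\xi/\delta\rfloor$ with no error term. That vector differs from $Z$ by an integer vector of vanishing second moment, and hence of vanishing entropy.

The left side of the third is $h(\delta(Z_*+U_*)|Z_i,S_\delta)$, for an independent $U_*$ uniform on $[0,1)^e$. Subtract from $\delta(Z_*+U_*)$ the linear regression of $\xi_*$ on $(\xi_i,S_0)$, evaluated at $(\delta Z_i,S_\delta)$. The covariance of the remainder tends to $\Cov(\xi_*|\xi_i,S_0)$, and the maximum-entropy property gives the bound. The second is proved in the same way, without conditioning.
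\end{IEEEproof}

Next we construct covered links in generic networks. Their yields may fall short by a constant, because the set-up will occupy a vanishing fraction of the time.

\begin{lemma}\label{lem:gausslink}
Consider a generic network with $L\ge3$. There is a constant $\lambda$ such that, for all large $P$, every user has a covered link to every other node with yields $u_i=\Lambda-\lambda$. It takes at most $5\ell/\Lambda+o(k)$ channel uses, and all its inputs have norm at most one.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gausslink}]
Here $O(1)$ denotes constants independent of $P$. Let $s=\lfloor\frac12\log P\rfloor$. A \emph{cover symbol} $Q$ is uniform on $2^{-s}\{0,\dots,2^s-1\}^d$. For any fixed invertible $G$ and standard Gaussian $N$,
\begin{equation}
I(Q;\sqrt PGQ+N)\ge\Lambda-O(1).\label{eq:cover}
\end{equation}
Indeed, $H(Q)=ds$. If we invert $\sqrt PG$ and round to $2^{-s}\mathbb Z^d$, the error in grid units has bounded second moment, and hence bounded entropy. All signals below are multiplied by a small constant, depending only on the gains, so that the inputs have norm at most one. By \eqref{eq:cover}, every point-to-point channel has reliable codes on this grid at a common rate $\rho=\Lambda-O(1)$.

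\emph{The receiver is a user.} The sender transmits a codeword, and the receiver transmits i.i.d.\ cover symbols from its tape. The other nodes are silent. The receiver does not hear its own signal, so it decodes. Every other user hears the cover through an invertible gain. Given $M$, it can subtract the codeword, and \eqref{eq:cover} gives \eqref{eq:link}.

\emph{The receiver is a relay $r$.} Let the codeword have length $t_0=\ell/\rho+o(k)$. For each $(j,l)\in\{(1,2),(2,3),(3,1)\}$, user $j$ draws $t_0$ cover symbols $\mbf Q_{jl}$. It sends them to user $l$ over a link of the first kind, in $t_1=t_0ds/\rho+o(k)$ channel uses. Then the sender transmits its codeword, while, for each of the three pairs, user $j$ adds $G_{rj}^{-1}\mbf Q_{jl}$ to its input and user $l$ adds $-G_{rl}^{-1}\mbf Q_{jl}$. These terms cancel at $r$, which decodes.

A user $i\notin\{j,l\}$ hears $\mbf Q_{jl}$ through $G_{ij}G_{rj}^{-1}-G_{il}G_{rl}^{-1}$. This matrix is invertible, since a null vector $x$ would give the null vector $(G_{rj}^{-1}x,-G_{rl}^{-1}x)$ of the block matrix in the definition of a generic network.

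To verify \eqref{eq:link} for user $i$, apply the chain rule in the following order.
\begin{enumerate}
\item The sequence $\mbf Q_{ji}$ addressed to user $i$, if there is one, contributes $t_0ds=t_1\rho-o(k)$.
\item The remaining sequences contribute at least $t_0(\Lambda-O(1))$ through the last $t_0$ outputs. To see this, choose a pair not containing $i$, condition on the other two sequences, and use \eqref{eq:cover}.
\item The cover of each preparatory link not addressed to user $i$ contributes at least $t_1(\Lambda-O(1))$.
\end{enumerate}
The total is at least $(3t_1+t_0)(\Lambda-O(1))-o(k)$. For large $P$, we have $3t_1+t_0\le5\ell/\Lambda+o(k)$.
\end{IEEEproof}

We now prove the main theorem, in a form that is uniform over the sources.

\begin{theorem}\label{thm:gauss}
Consider a generic network or a Gaussian MWRC, with $L\ge3$ users. For every $\epsilon>0$ there are $B$ and $P_0$, depending only on $\epsilon$ and the gains, with the following property. For $P\ge P_0$ and any sources, the rate $\kappa>0$ is achievable if, for some admissible $K$ and all users $i\ne j$,
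\begin{align}
H(W|W_i)&\le\kappa\,[C_i(K)-\epsilon]^+,\label{eq:g1}\\
H(W|W_i,W_j)&\le\kappa\,(\Lambda-B).\label{eq:g2}
\end{align}
In particular, \eqref{eq:main} holds for all fixed distinct sources.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}]
Call $K$ \emph{interior} if it is positive definite and $\tr K_{aa}<1$ for all $a$. For such $K$, define $\bar C_{a|i}(K)$ and $\bar C_i(K)$ by deleting the identity matrix from \eqref{eq:C}. Each equals $\Lambda$ plus a constant.

We claim that, for each interior $K$, each $\eta>0$, and all large $P$, some protocol satisfies
\begin{equation}
\frac{J_{i,\{i\}}}n\ge\bar C_i(K)-\eta,\qquad\frac{J_{i,\cA}}n\ge\Lambda-O(1)\label{eq:claim}
\end{equation}
for all $i\in\cA\subsetneq\{1,\dots,L\}$. Constants may depend on $K$, $\eta$, and the gains, but not on $P$. We choose $\delta$ first, then $P$, and then $k$. In particular, the number $b$ of bits that label $Z$ does not depend on $P$.

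\emph{Step 1: The claim for a generic network.}
Let $Z$ be the quantization of $\xi\sim\mathcal N(0,K)$. By Lemma~\ref{lem:gausslink}, the set-up has yields $\Lambda-\lambda$ and takes $t\le30kb/\Lambda+o(k)$ channel uses.

The main stage lasts $k$ channel uses. Relay $r$ sends $\delta\mbf Z_r$. User $j$ sends $\delta(\mbf Z_j+\mbf U_j)$, where $\Omega_j''=\mbf U_j$ is i.i.d.\ uniform on $[0,1)^d$. For small $\delta$ and large $k$, every node has power less than one.

By \eqref{eq:channel}, the mutual information in \eqref{eq:acc1} is at least
\begin{multline*}
k\big[I(Z;Y_i|Z_i)+I(U_1,\dots,U_L;Y_i|Z)\big]-o(k)\\
=k\big[h(Y_i|Z_i)-h(N_i)\big]-o(k).
\end{multline*}
To bound $h(Y_i|Z_i)$ from below, choose a user $j\ne i$, and condition on $N_i$ and on all $U_l$ with $l\ne j$. Apply Lemma~\ref{lem:quant} with $A_a=G_{ia}$ for $a\ne i$ and $A_i=0$. For small $\delta$ and every $P$, the last bracket is at least $\bar C_i(K)-\eta/2$. Also, the mutual information in \eqref{eq:acc2} is at least
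\[
k\big[h(\sqrt P\delta G_{ij}U_j)-h(N_i)\big]=k(\Lambda-O(1)).
\]
Lemma~\ref{lem:account} now gives
\begin{align*}
J_{i,\{i\}}&\ge t(\Lambda-\lambda)+k\big(\bar C_i(K)-\eta/2\big)-o(k),\\
J_{i,\cA}&\ge k(\Lambda-O(1))-o(k).
\end{align*}
Here $n=k+t$, $t/k=O(1/\Lambda)$, and $\bar C_i(K)-\Lambda$ is constant. This proves \eqref{eq:claim}.

\emph{Step 2: The claim for a Gaussian MWRC.}
Let $Z$ be the quantization of $(G_{0j}\xi_j)_{j=1}^L$, and put $S=\sum_jZ_j$. Lemma~\ref{lem:quant}, with identity matrices, shows that for small $\delta$,
\begin{equation}
H(S|Z_i)+d\log\delta\ge h\Big(\sum_jG_{0j}\xi_j\,\Big|\,\xi_i\Big)-\frac\eta4 .\label{eq:coarse}
\end{equation}

User $j$ will send $\delta G_{0j}^{-1}(Z_j+F_j/q)$. Here $q$ is a prime, and $F_j\in\{0,\dots,q-1\}^d$ is a letter of a codeword of a linear code over $\mathbb F_q$. In the set-up, the term $Z_j$ is omitted. For small $\delta$, the power constraints hold for every $q$. With $N'=N_0/(\delta\sqrt P)$,
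\begin{equation}
\frac{Y_0}{\delta\sqrt P}=S+\frac1q\sum_jF_j+N'.\label{eq:scaled}
\end{equation}

Modulo $\mathbb Z^d$, this is an additive channel with input $F=\sum_jF_j\bmod q$. As $q\to\infty$, its output density under a uniform input tends uniformly to one. Its mutual information therefore tends to $-h(N'\bmod\mathbb Z^d)\ge-h(N')$. Random affine codes achieve this mutual information, because their codewords are uniform and pairwise independent. Additivity lets us remove the shift, and makes the error probability the same for all codewords. Hence, for a suitable $q$ depending on $P$, the uplink adds at rate
\[
\rho_0=\Lambda+d\log\delta-\tfrac d2\log(2\pi e)-\eta/4 .
\]
By \eqref{eq:coarse},
\begin{equation}
\rho_0+H(S|Z_i)\ge\bar C_{0|i}(K)-\eta/2.\label{eq:up}
\end{equation}
The relay uses codebooks with letters $\mathcal N(0,K_{00})$, so $\rho_i\ge\bar C_{i|i}(K)$. By Lemma~\ref{lem:relaylink}, the set-up has yields $\Lambda-O(1)$, and its duration $t$ satisfies $t/k=O(1/\Lambda)$.

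In the main stage, each user sends $\mbf Z_j$ together with a fresh uniform codeword $\Omega_j''=\mbf F_j$. The relay decodes $\mbf F$, subtracts $\mbf F/q$ from \eqref{eq:scaled}, and rounds. It obtains $\mbf S+\mbf\Gamma+\mbf E$, where $\Gamma=\lfloor\sum_jF_j/q\rfloor$ is the carry and $E$ is $N'$ rounded to $\mathbb Z^d$. It forwards
\[
T=\big(\mbf F,\ (\mbf S+\mbf\Gamma+\mbf E)\bmod q'\big),
\]
where the fixed integer $q'$ is so large that reduction modulo $q'$ is injective on the range of $S$. The sequence $\mbf E$ is independent of the tapes, and $H(E)\to0$ as $P\to\infty$.

Let $V=(V_i,\Omega_i,\mbf E)$. Given $V$, the codeword $\mbf F$ is uniform, and the users' codewords are independent of $\mbf Z$. Given these codewords and $\mbf E$, the value of $T$ determines $\mbf S$. So \eqref{eq:private}, with $f(Z)=(S,Z_i)$, gives
\[
p(T,\mbf Z_i|V)\le2^{-k[\rho_0+H(S,Z_i)]+o(k)}.
\]
With probability at least $1-1/k$, we also have $p(\mbf Z_i|V)\ge1/(k|\cT_i|)$, and then
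\[
-\log p(T|V,\mbf Z_i)\ge k[\rho_0+H(S|Z_i)]-o(k).
\]
Now apply Lemma~\ref{lem:soft}. Given $\mbf E$, the variable $T$ is a function of the tapes, and removing $\mbf E$ from the conditioning costs at most $kH(E)$. By \eqref{eq:up}, the mutual information in \eqref{eq:acc1} is at least
\[
k\big[\bar C_i(K)-\eta/2-H(E)\big]-o(k).
\]
In \eqref{eq:acc2}, $\mbf F$ is still uniform given the other tapes and $\mbf E$. The same argument bounds that mutual information below by $k[\min\{\rho_0,\rho_i\}-H(E)]-o(k)$. Now \eqref{eq:claim} follows as in Step~1.

\emph{Step 3: Uniformity in $K$.}
Let $\Sigma=\Sigma_{a|i}$ be one of the matrices that occur in a cut value. For a vector $x$,
\[
x^{\mathsf T}\Sigma(K)x=\min_y\Var\Big(x^{\mathsf T}\sum_{v\ne a}G_{av}\xi_v-y^{\mathsf T}\xi_i\Big).
\]
Hence $\Sigma$ is homogeneous, superadditive, and monotone in $K$. Also, $\Sigma(I)$ is positive definite.

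Fix a small $\theta>0$, and take a finite $\theta/(2d)$-net of the admissible matrices in operator norm. If $K^\circ$ is the point of the net nearest to $K$, then $K'=(1-2\theta)K^\circ+(\theta/d)I$ is interior, and $K'\succeq(1-2\theta)K+\frac\theta{2d}I$. For all $P$ above a threshold independent of $K$, we get
\[
P\,\Sigma(K')\succeq(1-2\theta)\big(I+P\,\Sigma(K)\big).
\]
For small $\theta$, this gives $\bar C_i(K')\ge C_i(K)-\epsilon/2$.

Apply \eqref{eq:claim} with $\eta=\epsilon/3$ to the finitely many matrices $K'$. For suitable $B$ and $P_0$, we obtain $J_{i,\{i\}}/n>[C_i(K)-\epsilon]^+$ and $J_{i,\cA}/n>\Lambda-B$. By Theorem~\ref{thm:suf}, conditions \eqref{eq:g1} and \eqref{eq:g2} are sufficient.

\emph{Step 4: Distinct sources.}
Let $H_{\max}$ and $H_{\min}$ be the largest and the smallest positive $H_i$. Since the sources are distinct, there is $\gamma<1$ such that $H(W|W_i,W_j)\le\gamma H_{\max}$ for all $i\ne j$. Let $\kappa_0$ satisfy \eqref{eq:cut}, with $1/\kappa_0\ge1/\kcs-\epsilon$, and put $1/\kappa=1/\kappa_0-\epsilon/H_{\min}$. For large $P$, this is positive and \eqref{eq:g1} holds. Since $C_i(K)\le\Lambda+O(1)$ uniformly in $K$,
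\[
H(W|W_i,W_j)/\kappa\le\gamma(\Lambda+O(1)).
\]
So \eqref{eq:g2} also holds for large $P$. As $\epsilon$ is arbitrary, this and Theorem~\ref{thm:nec} prove \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
For independent sources, put $r_j=H(W_j)/\kappa$. If every $r_j$ exceeds a constant that depends only on $\epsilon$ and the gains, then \eqref{eq:g1} implies \eqref{eq:g2}. Theorem~\ref{thm:gauss} thus determines this part of the capacity region to within $\epsilon$ at high SNR. We do not claim a vanishing gap for the rest of the region, or for sources that are not distinct. Unlike the constant gaps of \cite{adt,nnc}, our estimates depend on the gains.
\end{remark}

\subsection{Two Users}

Finally, we show that Theorem~\ref{thm:field} needs the third user. The argument adapts that of Zhang, Berger, and Schalkwijk \cite{zbs}.

\begin{theorem}\label{thm:two}
Let two users have independent uniform binary sources, noiseless finite field relay links, and the binary direct link $Y_1'=Y_2'=Y'=X_1'X_2'$. There is $\Delta>0$ such that $1/\kappa^*\le1/\kcs-\Delta$ for every field $\cF$.
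\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Here $c=\log|\cF|$ and $1/\kcs=c+\beta$, where
\[
\beta=\max_p\min\{H(Y'|X_1'),H(Y'|X_2')\}>0.
\]
Consider a code of length $n$, and let $\mbf Y=(\mbf Y_0,\mbf Y')$. This determines the outputs of both users, so Fano's inequality gives $H(\mbf Y|\mbf W_i)\ge m-o(m)$ for $i=1,2$.

Let $\Pi_t$ consist of the inputs of user 1 and the symbols of $\mbf Y$ before time $t$. A value of $\Pi_t$ constrains $\mbf W_1$ and $\mbf W_2$ separately, so they are independent given $\Pi_t$. Hence $X_1'[t]$ and $X_2'[t]$ are conditionally independent. Let $\alpha_i=\Pr\{X_i'[t]=1|\Pi_t\}$. Let $\mu$ be the law of $(\alpha_1,\alpha_2)$ at a uniformly chosen time, and $p$ the input law that it induces. With $h_2$ the binary entropy function,
\begin{align*}
H(\mbf Y|\mbf W_1)&\le n\big(c+\E[\alpha_1h_2(\alpha_2)]\big),\\
H(\mbf Y|\mbf W_2)&\le H(\Pi_{n+1}|\mbf W_2)\le n\big(c+\E h_2(\alpha_1)\big),\\
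H(\mbf Y|\mbf W_2)&\le n\big(c+H_p(Y'|X_2')\big).
\end{align*}
The first holds because $\mbf W_1$ and the past of $\mbf Y$ determine $(\Pi_t,X_1'[t])$. The second holds because, given $(\mbf W_2,\Pi_t)$, the two current inputs of user 1 determine $\Pi_{t+1}$. The third is the cut-set bound. So $1/\kappa^*\le c+\max_\mu\phi(\mu)$, where
\[
\phi(\mu)=\min\big\{\E[\alpha_1h_2(\alpha_2)],\ \E h_2(\alpha_1),\ H_p(Y'|X_2')\big\}.
\]
The maximum over laws on $[0,1]^2$ is attained, by compactness, and does not depend on $\cF$.

Suppose that $\phi(\mu)\ge\beta$. Jensen's inequality gives $\E[\alpha_1h_2(\alpha_2)]\le H_p(Y'|X_1')$. Symmetry and concavity give $H_p(Y'|X_1')+H_p(Y'|X_2')\le2\beta$. So both entropies equal $\beta$, and Jensen's inequality is tight. Thus $\alpha_2$ is constant on $\{\alpha_1>0\}$, and this constant is less than one because $\beta>0$.

Both entropies are homogeneous of degree one in $(p(0,1),p(1,0),p(1,1))$. Since $p$ is optimal,
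\[
0=p(0,0)=\E[(1-\alpha_1)(1-\alpha_2)].
\]
Therefore $\alpha_1\in\{0,1\}$ almost surely, and $\E h_2(\alpha_1)=0$. This contradicts $\phi(\mu)\ge\beta$, so we may take $\Delta=\beta-\max_\mu\phi(\mu)$.
\end{IEEEproof}

\end{document}
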